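\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float,enumitem}
\usepackage{algpseudocode}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Descend or Trap: The Optimal Deterministic Stationarity Rate under One-Sided H\"older Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ahmadova and Huseynov showed that, under a one-sided H\"older condition of
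order \(\alpha\in(0,1]\), adaptive gradient descent reaches gradient norm
\(O(K^{-\alpha/(1+\alpha)})\) within \(K\) steps. We determine the best exponent
that a deterministic method can achieve under this condition on \(\R^d\), for
every \(\alpha\) and every \(d\ge2\). With \(K\) evaluations of the objective and
its gradient, the optimal rate is \(K^{-\nu}\), where
\(\nu=\max\{\alpha/(1+\alpha),\,1/(d-1)\}\). The upper and lower bounds agree up
to constant factors if \(d\ne2+1/\alpha\), and up to one logarithm if
\(d=2+1/\alpha\). One method attains the rate for all \(\alpha\), without knowing
the exponent, the curvature constant, the initial gap, or the budget. The lower
bound comes from an evasion game with growing obstacles, and it holds even when
derivatives of all orders are available. In particular, under one-sided
Lipschitz curvature, gradient descent has the optimal deterministic exponent
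already in dimension three.
\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================

The nonconvex analysis of gradient descent needs only an upper bound on the
objective along each step. A Lipschitz or H\"older continuous gradient supplies
such a bound, but it also limits negative curvature, which the analysis never
uses. \citet{ah2026} therefore work with the weaker requirement
\begin{equation}
\label{eq:osh}
    \ip{\nabla F(x)-\nabla F(y)}{x-y}\le c_\alpha\|x-y\|^{1+\alpha}.
\end{equation}
Their main theorem shows that, if \(F(x_0)-\inf F\le\Delta\), suitable step sizes
proportional to \(\|\nabla F(x_k)\|^{(1-\alpha)/\alpha}\) give
\begin{equation}
\label{eq:ah-rate}
    \min_{0\le k<K}\|\nabla F(x_k)\|=O\bigl(S\,K^{-\alpha/(1+\alpha)}\bigr),
    \qquad
    S:=c_\alpha^{1/(1+\alpha)}\Delta^{\alpha/(1+\alpha)}.
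\end{equation}
This exponent tends to zero with \(\alpha\). It is natural to ask how much of the
loss is forced by \eqref{eq:osh} and how much is due to the method.

Condition \eqref{eq:osh} can be used in a second way. Applied at an unqueried
point \(y\), it bounds \(F(y)\) from \emph{below}: if \(y\) lies in a mesh cell of
diameter \(h\), then
\[
    F(y)\ge\min_{v\text{ a vertex}}F(v)-c_\alpha h^{1+\alpha}.
\]
Finitely many values can thus certify that descent does not cross a wall. A
point with gradient norm of order \(\varepsilon\) lies within distance
\(\Delta/\varepsilon\) of the start. Meshing a wall of that size with
\(c_\alpha h^{1+\alpha}\asymp\Delta\) takes about \((S/\varepsilon)^{d-1}\)
queries, whereas \eqref{eq:ah-rate} corresponds to
\((S/\varepsilon)^{1+1/\alpha}\) queries. The two costs meet at
\(d=2+1/\alpha\).

This paper proves that no deterministic method has a better exponent than the
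cheaper of these two mechanisms. The optimal rate is \(S K^{-\nu}\), up to a
logarithm at the meeting point, with
\begin{equation}
\label{eq:nu}
    \nu:=\max\left\{\frac{\alpha}{1+\alpha},\ \frac1{d-1}\right\}.
\end{equation}
For example, take \(\alpha=1/10\) and \(d=7\). Then \eqref{eq:ah-rate} gives
\(K^{-1/11}\), and the lower bound of \citet{zls2026} leaves room for a rate as
fast as \(K^{-1/2}\). The optimal deterministic rate is \(K^{-1/6}\).

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A faster adaptive rate.}
Theorem~\ref{thm:upper} gives the rate \(K^{-\nu}\) under \eqref{eq:osh} alone.
This improves the exponent in \eqref{eq:ah-rate} whenever \(d<2+1/\alpha\). The
method uses none of \(\alpha\), \(c_\alpha\), \(\Delta\), and \(K\).

\item \textbf{A matching lower bound in every dimension \(d\ge2\).}
Theorem~\ref{thm:lower}, the main result, shows that \(\nu\) cannot be improved
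by any deterministic method. It also has the sharp dependence on \(c_\alpha\)
and \(\Delta\). Hence the exponent in \eqref{eq:ah-rate} is optimal exactly when
\(d\ge2+1/\alpha\).

\item \textbf{A reduction to an evasion game.}
We show that a hard objective exists whenever a walker can stay away from balls
that grow around the queries. We then give a strategy for the walker. Oracle
answers play no part in this game.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} compares these results with earlier bounds.
Section~\ref{sec:background} fixes the model and describes the method. The
results are stated in Section~\ref{sec:theory}, discussed in
Section~\ref{sec:conclusion}, and proved in Appendix~\ref{app:proofs}.

% ============================================================
\section{Related work}
\label{sec:related}
% ============================================================

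\paragraph{Line search and H\"older regularity.}
The exponent in \eqref{eq:ah-rate} is classical for H\"older continuous
gradients \citep{cgt2017}, and it can be attained without knowing \(\alpha\)
\citep{dvurechensky2017,yi2025}. \citet{ah2026} obtain it under \eqref{eq:osh}.
The descent branch of our method is a normalized form of the backtracking rule
of \citet{armijo1966}, with the standard analysis.

\paragraph{Trapping in low dimension.}
Following \citet{vavasis1993}, \citet{bm2024} introduced gradient flow trapping.
\citet{hz2025} obtained \(O(\varepsilon^{-(d-1)})\) queries on \(\R^d\) for
Lipschitz gradients, and \citet{zss2026} extended this bound to H\"older
continuous derivatives. Our trapping routine takes its boundary certificate and
its slowly increasing slopes from \citet{hz2025}, and it cuts along a grid as in
\citet{zhts2025}. What we add is that one-sided regularity suffices, and that
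the parameters can be removed with no loss in the order in \(K\). For \(d=1\),
which we do not treat, see \citet{cbs2023} and \citet{zs2026}.

\paragraph{Oracle lower bounds.}
A H\"older continuous gradient implies \eqref{eq:osh}, so lower bounds for that
two-sided class apply here. The bound of \citet{cdhs2020} needs a dimension that
grows with \(1/\varepsilon\). Table~\ref{tab:bounds} lists the strongest
fixed-dimensional bounds that we know. \citet{zls2026} prove the query exponent
\(\min\{(d-1)/3,\,1+1/\alpha\}\) for \(d\ge7\), so that gradient descent is
optimal for \(d\ge4+3/\alpha\). Their bound also covers randomized methods. For
deterministic methods and the one-sided class, we replace \((d-1)/3\) by the
sharp value \(d-1\).

For \(\alpha=1\), \citet{opw2026} prove the deterministic query exponent two for
\(d\ge4\), up to logarithms, and leave \(d=3\) open. For the one-sided class we
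obtain exponent two at \(d=3\), and no logarithmic loss for \(d\ge4\). The
two-sided problem at \(d=3\) is not settled here.

\paragraph{Resisting oracles and evasion.}
Resisting oracles go back to \citet{ny1983}, and hard instances built around a
descending path to \citet{vavasis1993}. The closest construction is that of
\citet{opw2026}. They also extend a path after each block of queries, at several
scales, and they mask new pieces near old queries. Our oracle instead answers
with the lowest value offered by any consistent path, and it needs no masks. The
hierarchy of lightly obstructed cubes in our evasion strategy is adapted from
solutions of Conway's angel problem \citep{kutz2005,bl2006,gacs2007}.

% ============================================================
\section{Background}
\label{sec:background}
% ============================================================

Throughout, \(d\ge2\), \(q:=1+\alpha\), and \(\theta:=1/q\in[1/2,1)\). Norms are
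Euclidean. Unless stated otherwise, \(C\) is a positive constant that depends
only on \(d\) and \(\alpha\) and may change from line to line.

\subsection{Regularity and oracle model}

\begin{assumption}[One-sided H\"older curvature]
\label{ass:osh}
The function \(F\in C^1(\R^d)\) has \(F_\star:=\inf F>-\infty\), and
\eqref{eq:osh} holds for all \(x,y\in\R^d\), with \(\alpha\in(0,1]\) and
\(c_\alpha>0\).
\end{assumption}

Let \(\cF(c_\alpha,\Delta)\) be the class of such functions with
\(F(0)-F_\star\le\Delta\). A \emph{deterministic method} queries \(x_0=0\) and
chooses each later query \(x_k\) as an arbitrary function of the pairs
\((F(x_i),\nabla F(x_i))\), \(i<k\). Every evaluation counts, including rejected
trial steps. The minimax rate is
\[
    \mathcal R_K:=\inf_{\text{methods}}\ \sup_{F\in\cF(c_\alpha,\Delta)}\
    \min_{0\le k<K}\|\nabla F(x_k)\|.
\]

\begin{table}[H]
\centering
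\caption{Deterministic query bounds for reaching gradient norm \(\varepsilon\).
A tilde hides logarithms. In the last row, the lower bound loses a logarithmic
factor if \(d=2+1/\alpha\).}
\label{tab:bounds}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Class & Range & Queries\\
\midrule
\citet{ah2026} & one-sided & all \(d\) & \(O(\varepsilon^{-(1+1/\alpha)})\)\\
\citet{zss2026} & two-sided & \(d\ge2\) & \(O(\varepsilon^{-(d-1)})\)\\
\citet{hz2025} & two-sided & \(\alpha=1\), \(d=2\) & \(\Theta(\varepsilon^{-1})\)\\
\citet{opw2026} & two-sided & \(\alpha=1\), \(d=3\) & \(\widetilde\Omega(\varepsilon^{-(\sqrt{17}-1)/2})\)\\
\citet{opw2026} & two-sided & \(\alpha=1\), \(d\ge4\) & \(\widetilde\Omega(\varepsilon^{-2})\)\\
\citet{zls2026} & two-sided & \(d\ge7\) & \(\Omega(\varepsilon^{-\min\{(d-1)/3,\,1+1/\alpha\}})\)\\
This paper & one-sided & \(d\ge2\) & \(\Theta(\varepsilon^{-\min\{d-1,\,1+1/\alpha\}})\)\\
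\bottomrule
\end{tabular}
\end{table}

\subsection{Descent and trapping steps}

The only input of the method is an arbitrary length \(r>0\). After querying the
origin, it runs the two branches below in alternation, one query at a time. If
it ever meets a zero gradient, it stays at that point. The routine
\textsc{Trap}\((m,\varepsilon)\) uses
\[
    J=\lfloor m^{1/4}\rfloor,\qquad
    s_j=2^{-j}mr,\qquad
    n_j=\lceil 8\sqrt d\,m/j^2\rceil,\qquad
    \varepsilon_j=(2-1/j)\,\varepsilon .
\]
Ties are broken by any fixed rule.

\begin{tcolorbox}[title={Descend-or-trap pseudocode},colback=white,colframe=black,boxrule=0.7pt]
\footnotesize
\begin{algorithmic}[1]
\Statex \textbf{Descent branch.} Start from \(x=0\), \(h=r\), and repeat:
\State Query \(x^+=x-h\nabla F(x)/\|\nabla F(x)\|\)
\State If \(F(x^+)\le F(x)-h\|\nabla F(x)\|/2\), set \(x=x^+\); otherwise set \(h=h/2\)
\Statex
\Statex \textbf{Trapping branch.} Start from \(m=1\), \(\varepsilon=\|\nabla F(0)\|\), and repeat:
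\State \(p=\textsc{Trap}(m,\varepsilon)\)
\State If \(\|\nabla F(p)\|\le3\varepsilon\), set \(\varepsilon=\varepsilon/2\)
\State Set \(m=2m\)
\Statex
\Statex \textbf{Routine} \textsc{Trap}\((m,\varepsilon)\). Start from \(p_1=0\), \(B_1=[-3s_1,3s_1]^d\).
\For{\(j=1,\dots,J\)}
\State Query the set \(V_j\) of points of \(B_j\cap(s_j/n_j)\Z^d\) with at least one coordinate in \(s_j\Z\)
\State Let \(p_{j+1}\) minimize \(F(v)+\varepsilon_j\|v-p_j\|\) over \(v\in V_j\cup\{p_j\}\)
\State Pick a closed cell \(U_j\subset B_j\) of the grid \(s_j\Z^d\) that contains \(p_{j+1}\)
\State \(B_{j+1}=B_j\cap(U_j+[-s_j,s_j]^d)\)
\EndFor
\State \textbf{return} \(p_{J+1}\)
\end{algorithmic}
\end{tcolorbox}

The guarantees involve the following quantity, which the method does not know:
\[
    E_r:=\frac{F(0)-F_\star}{r}+c_\alpha r^\alpha .
\]

% ============================================================
\section{Main theory}
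\label{sec:theory}
% ============================================================

We state the upper bound first and the lower bound second. Part (a) of the next
lemma is the usual descent estimate; compare \citet[Lemma~1]{ah2026}. Parts (b)
and (c) replace the two-sided estimates that are normally used in trapping.

\begin{lemma}[One-sided H\"older estimates]
\label{lem:basic}
Let Assumption~\ref{ass:osh} hold.
\begin{enumerate}[label=(\alph*)]
\item \(F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+c_\alpha\|y-x\|^q\) for all \(x,y\).
\item If \(y\) lies in the convex hull of a finite set \(V\) whose points are
within distance \(h\) of \(y\), then \(F(y)\ge\min_VF-c_\alpha h^q\).
\item If \(p\) lies in a compact box \(B\) and
\(F(y)>F(p)-\varepsilon\|y-p\|\) for all \(y\in\partial B\), where
\(\varepsilon>0\), then
\(\|\nabla F(p)\|\le\varepsilon+c_\alpha(\operatorname{diam}B)^\alpha\).
\end{enumerate}
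\end{lemma}

\begin{proposition}[One trapping call]
\label{prop:trap}
There is \(A=A(d,\alpha)\ge1\) such that the following holds under
Assumption~\ref{ass:osh}. For \(m\ge1\), \textsc{Trap}\((m,\varepsilon)\) makes
at most \(Am^{d-1}\) queries. If \(m\varepsilon\ge AE_r\), its output \(p\)
satisfies \(\|\nabla F(p)\|\le3\varepsilon\).
\end{proposition}

\begin{theorem}[Adaptive stationarity rate]
\label{thm:upper}
Under Assumption~\ref{ass:osh}, for every \(r>0\) and \(K\ge1\), the queries of
the descend-or-trap method satisfy
\[
    \min_{0\le k<K}\|\nabla F(x_k)\|\le C\,E_r\,K^{-\nu}.
\]
\end{theorem}

The lower bound rests on the following game. A walker starts at
\(z_0=0\in\R^d\). In round \(k=0,\dots,K-1\), an opponent announces a point
\(x_k\). The walker then extends its walk \(z_0,z_1,\dots\) by finitely many
steps of length at most one. Let \(t_k\) be the total number of steps at the end
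of round \(k\). The walker \emph{keeps clearance} \(\Lambda\) if
\begin{equation}
\label{eq:clearance}
    \|z_t-x_k\|\ge\Lambda(1+t-t_k)^\theta
    \qquad\text{for all }k<K\text{ and }t_k\le t\le t_{K-1}.
\end{equation}
Thus each announced point becomes an obstacle that grows as the walker moves.
Put
\[
    L_K:=\begin{cases}1+\log K,&d=2+1/\alpha,\\ 1,&\text{otherwise.}\end{cases}
\]

\begin{proposition}[Evading growing obstacles]
\label{prop:evasion}
For all \(\Lambda\ge1\) and \(K\ge1\), the walker has a strategy that keeps
clearance \(\Lambda\) against every opponent and uses at most \(T\) steps, where
\[
    1\le T^{\alpha/(1+\alpha)}\le C(d,\alpha,\Lambda)\,L_KK^{\nu}.
\]
\end{proposition}

\begin{proposition}[From evasion to a hard objective]
\label{prop:reduction}
There is \(\Lambda=\Lambda(\alpha)>1\) with the following property. Suppose that
the walker can keep clearance \(\Lambda\) for \(K\) rounds with at most
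\(T\ge1\) steps. Then for every deterministic method there is a coercive
\(G\in C^\infty(\R^d)\cap\cF(40,6T)\) on which its queries satisfy
\(\|\nabla G(x_k)\|\ge1/2\) for all \(k<K\). This remains true if each query
also returns all higher derivatives.
\end{proposition}

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Let \(d\ge2\), \(\alpha\in(0,1]\), \(c_\alpha,\Delta>0\), and \(K\ge1\). For every
deterministic method, even one that receives derivatives of all orders, there is
a coercive \(F\in C^\infty(\R^d)\cap\cF(c_\alpha,\Delta)\) on which
\[
    \min_{0\le k<K}\|\nabla F(x_k)\|
    \ge\frac{c_\alpha^{1/(1+\alpha)}\Delta^{\alpha/(1+\alpha)}}{C\,L_K\,K^{\nu}}.
\]
\end{theorem}

A method that returns an unqueried point is covered by counting that point as
one more query. For \(r=(\Delta/c_\alpha)^{\theta}\) we have \(E_r\le2S\), so the
two theorems give the minimax rate.

\begin{corollary}[Optimal deterministic rate]
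With \(S\) and \(\nu\) as in \eqref{eq:ah-rate} and \eqref{eq:nu},
\[
    \frac{S}{C\,L_K}\,K^{-\nu}\le\mathcal R_K\le C\,S\,K^{-\nu}
    \qquad\text{for all }K\ge1.
\]
In particular, the exponent \(\alpha/(1+\alpha)\) is optimal if and only if
\(d\ge2+1/\alpha\).
\end{corollary}

% ============================================================
\section{Conclusion}
\label{sec:conclusion}
% ============================================================

\paragraph{Discussion.}
One-sided H\"older curvature supports both descent steps and lower bounds on
walls, and these two uses determine the optimal deterministic exponent. Below
dimension \(2+1/\alpha\), the rate of \citet{ah2026} improves to
\(K^{-1/(d-1)}\), and no further improvement is possible. Above that dimension,
their rate is optimal up to a constant, even among methods that see all
derivatives.

\paragraph{Limitations.}
A factor \(1+\log K\) remains between the bounds when \(d=2+1/\alpha\). The lower
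bound concerns deterministic methods. Randomization is known to help for
Lipschitz gradients in dimensions three to five \citep{opw2026}. Our hard
objectives may have very large negative curvature, so they give no new bound
for the two-sided class. The trapping branch queries distant points, which is
why we assume \eqref{eq:osh} on all of \(\R^d\), whereas \eqref{eq:ah-rate} needs
it only on a convex region containing the steps. The constants are large, and we
make no claim about practical performance.

{\small
\begin{thebibliography}{99}

\bibitem[Ahmadova and Huseynov(2026)]{ah2026}
A.~Ahmadova and I.~Huseynov. Learning from the descent direction: Adaptive
gradient descent under one-sided H\"older regularity. arXiv:2607.22906, 2026.

\bibitem[Armijo(1966)]{armijo1966}
L.~Armijo. Minimization of functions having Lipschitz continuous first partial
derivatives. \emph{Pacific J. Math.}, 16:1--3, 1966.

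\bibitem[Bollob\'as and Leader(2006)]{bl2006}
B.~Bollob\'as and I.~Leader. The angel and the devil in three dimensions.
\emph{J. Combin. Theory Ser. A}, 113:176--184, 2006.

\bibitem[Bubeck and Mikulincer(2024)]{bm2024}
S.~Bubeck and D.~Mikulincer. How to trap a gradient flow.
\emph{SIAM J. Comput.}, 53(4):803--824, 2024.

\bibitem[Carmon et~al.(2020)]{cdhs2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding
stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem[Cartis et~al.(2017)]{cgt2017}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. Worst-case evaluation complexity of
regularization methods for smooth unconstrained optimization using H\"older
continuous gradients. \emph{Optim. Methods Softw.}, 32(6):1273--1298, 2017.

\bibitem[Chewi et~al.(2023)]{cbs2023}
S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary
points of smooth functions in one dimension. In \emph{ALT}, pages 358--374, 2023.

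\bibitem[Dvurechensky(2017)]{dvurechensky2017}
P.~Dvurechensky. Gradient method with inexact oracle for composite non-convex
optimization. arXiv:1703.09180, 2017.

\bibitem[G\'acs(2007)]{gacs2007}
P.~G\'acs. The angel wins. arXiv:0706.2817, 2007.

\bibitem[Hollender and Zampetakis(2025)]{hz2025}
A.~Hollender and M.~Zampetakis. The computational complexity of finding
stationary points in non-convex optimization. \emph{Math. Program.},
213:281--341, 2025.

\bibitem[Kutz(2005)]{kutz2005}
M.~Kutz. Conway's angel in three dimensions. \emph{Theoret. Comput. Sci.},
349:443--451, 2005.

\bibitem[Nemirovsky and Yudin(1983)]{ny1983}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency
in Optimization}. Wiley, 1983.

\bibitem[Ou et~al.(2026)]{opw2026}
W.~Ou, A.~Paudice, and X.~Wang. Finding stationary points in fixed dimension:
The optimality of gradient descent and the power of randomization.
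arXiv:2612.42959, 2026.

\bibitem[Vavasis(1993)]{vavasis1993}
S.~A. Vavasis. Black-box complexity of local minimization.
\emph{SIAM J. Optim.}, 3(1):60--80, 1993.

\bibitem[Yagishita and Ito(2025)]{yi2025}
S.~Yagishita and M.~Ito. Simple linesearch-free first-order methods for
nonconvex optimization. arXiv:2509.14670, 2025.

\bibitem[Zhou et~al.(2025)]{zhts2025}
H.~Zhou, A.~Han, A.~Takeda, and M.~Sugiyama. The adaptive complexity of finding
a stationary point. In \emph{COLT}, 2025. arXiv:2505.09045.

\bibitem[Zhou et~al.(2026a)]{zls2026}
H.~Zhou, C.~Liu, and T.~Suzuki. Gradient descent is optimal for nonconvex
optimization when \(d\ge7\). arXiv:2612.39689, 2026.

\bibitem[Zhou et~al.(2026b)]{zss2026}
H.~Zhou, M.~Sugiyama, and T.~Suzuki. Finding stationary points under
higher-order smoothness: Trapping algorithms and first-order lower bounds.
arXiv:2610.02791, 2026.

\bibitem[Zhou and Suzuki(2026)]{zs2026}
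H.~Zhou and T.~Suzuki. On the complexity of finding stationary points of
\(p\)-th order H\"older smooth functions in one dimension. arXiv:2610.16295, 2026.

\end{thebibliography}
}

\appendix

% ============================================================
\section{Proofs}
\label{app:proofs}
% ============================================================

\subsection{Proof of Lemma~\ref{lem:basic}}

For (a), put \(v=y-x\). By \eqref{eq:osh},
\[
    F(y)-F(x)-\ip{\nabla F(x)}{v}
    =\int_0^1\ip{\nabla F(x+tv)-\nabla F(x)}{tv}\,\frac{dt}{t}
    \le\frac{c_\alpha}{q}\|v\|^q .
\]
For (b), apply (a) with base point \(y\) to each \(v\in V\), and average with
weights whose barycenter is \(y\). The linear terms cancel.

For (c), the strict inequality shows that \(p\) is interior. Suppose that
\(g=\nabla F(p)\ne0\). Then \(y=p-tg/\|g\|\in\partial B\) for some
\(0<t\le\operatorname{diam}B\), and (a) gives
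\(-\varepsilon t<F(y)-F(p)\le-t\|g\|+c_\alpha t^q\). Divide by \(t\). \qed

\subsection{Proof of Proposition~\ref{prop:trap}}

By induction, \(B_j\) is a union of cells of \(s_j\Z^d\), and its sides have
length at most \(6s_j\). Since \(j^2\le m\),
\[
    |V_j|\le7d\,(6n_j+1)^{d-1}\le C(m/j^2)^{d-1}.
\]
As \(d\ge2\), these numbers sum to at most \(Am^{d-1}\) for large \(A\). We also
require
\begin{equation}
\label{eq:A}
    A\ge\sup_{j\ge1}j^62^{-\alpha j},
    \qquad
    A\ge\sup_{m\ge1}m\bigl(3\sqrt d\,m\,2^{-\lfloor m^{1/4}\rfloor}\bigr)^\alpha .
\end{equation}
Both suprema are finite. Let \(m\varepsilon\ge AE_r\). We claim that, for
\(1\le j\le J+1\),
\begin{equation}
\label{eq:wall}
    F(y)>F(p_j)-\varepsilon_j\|y-p_j\|\qquad\text{for all }y\in\partial B_j .
\end{equation}
For \(j=1\) this follows from
\(\varepsilon\|y\|\ge\frac32\varepsilon mr>F(0)-F_\star\).

Assume \eqref{eq:wall} for some \(j\le J\). The function
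\(F+\varepsilon_j\|\cdot-p_j\|\) is no larger at \(p_{j+1}\) than on
\(V_j\cup\{p_j\}\). By \eqref{eq:wall}, it is therefore strictly smaller at
\(p_{j+1}\) than on \(\partial B_j\). The triangle inequality gives
\begin{equation}
\label{eq:mesh}
    F(v)\ge F(p_{j+1})-\varepsilon_j\|v-p_{j+1}\|
    \qquad\text{for }v\in V_j\cup\partial B_j,
\end{equation}
with strict inequality on \(\partial B_j\). This proves the claim on
\(\partial B_{j+1}\cap\partial B_j\).

Any other \(y\in\partial B_{j+1}\) lies on the boundary of
\(U_j+[-s_j,s_j]^d\). Hence \(\|y-p_{j+1}\|\ge s_j\), and one coordinate of \(y\)
belongs to \(s_j\Z\). Rounding the other coordinates up and down writes \(y\) as
a convex combination of points of \(V_j\) within distance
\[
    h:=\frac{\sqrt d\,s_j}{n_j}\le\frac{s_jj^2}{8m}=\frac{2^{-j}j^2r}{8}.
\]
Lemma~\ref{lem:basic}(b) and \eqref{eq:mesh} yield
\[
    F(y)\ge F(p_{j+1})-\varepsilon_j\|y-p_{j+1}\|-\varepsilon_jh-c_\alpha h^q .
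\]
Since \(\varepsilon_j<2\varepsilon\) and \(j^4\le m\), we have
\(\varepsilon_jh<\varepsilon s_j/(4j^2)\). By \eqref{eq:A},
\[
    c_\alpha h^q\le c_\alpha r^\alpha\,2^{-\alpha j}j^4\,\frac{s_j}{8m}
    \le\frac{AE_r}{m}\cdot\frac{s_j}{8j^2}\le\frac{\varepsilon s_j}{8j^2}.
\]
The two errors sum to less than
\(\varepsilon s_j/(2j^2)\le(\varepsilon_{j+1}-\varepsilon_j)\|y-p_{j+1}\|\).
This proves \eqref{eq:wall} for \(j+1\).

Finally, \(\operatorname{diam}B_{J+1}\le3\sqrt d\,s_J\). By
Lemma~\ref{lem:basic}(c) and \eqref{eq:A},
\(\|\nabla F(p_{J+1})\|\le2\varepsilon+Ac_\alpha r^\alpha/m\le3\varepsilon\). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let \(\gamma=\min_{k<K}\|\nabla F(x_k)\|\), and assume \(\gamma>0\). Applying
Lemma~\ref{lem:basic}(a) to a step of length \(r\) along \(-\nabla F(0)\) gives
\(\gamma\le\|\nabla F(0)\|\le E_r\). Each branch makes at least
\(K'=\lfloor(K-1)/2\rfloor\) of the first \(K\) queries, and \(K\le2K'+2\).

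\medskip\noindent\textbf{Step 1: The descent branch.}
By Lemma~\ref{lem:basic}(a), a trial is rejected only if
\(c_\alpha h^\alpha>\gamma/2\). Since \(c_\alpha\le E_r/r^\alpha\), the length
\(h\) never falls below
\[
    h_*:=\frac r2\left(\frac{\gamma}{2E_r}\right)^{1/\alpha}.
\]
There are therefore at most \(\log_2(r/h_*)\le r/h_*\) rejected trials. Each
accepted trial lowers \(F\) by at least \(\gamma h_*/2\), so there are at most
\(2rE_r/(\gamma h_*)\) of them. Hence \(K\le C(E_r/\gamma)^{1+1/\alpha}\).

\medskip\noindent\textbf{Step 2: The trapping branch.}
At the start of each call, some queried point has gradient norm at most
\(6\varepsilon\), and \(m\varepsilon\le2AE_r\). Both statements hold initially.
If the test after a call succeeds, the output gives the first statement for the
halved \(\varepsilon\), and \(m\varepsilon\) is unchanged. If it fails, then
\(\varepsilon\) is unchanged, and Proposition~\ref{prop:trap} shows that
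\(m\varepsilon<AE_r\) before \(m\) is doubled.

Consider the first call that is not completed within the first \(K\) queries.
Its parameters satisfy \(\gamma\le6\varepsilon\le12AE_r/m\), and summing the
costs of the calls gives \(K'\le2Am^{d-1}\). Hence
\(K\le C(E_r/\gamma)^{d-1}\). Together with Step 1, this gives
\(\gamma\le CE_rK^{-\nu}\). \qed

\subsection{Proof of Proposition~\ref{prop:evasion}}

In this proof \(C\) may also depend on \(\Lambda\). Let \(Q\) be a closed cube of
side \(b\), and let \(\cO\) be a finite family of open balls. Define the
\emph{load}
\[
    \lambda(Q,\cO):=\sum_{O\in\cO,\ O\cap Q\ne\emptyset}
    \left(\frac{\operatorname{radius}(O)}{b}\right)^{d-1}.
\]
A point \(y\) is \emph{visible} from \(x\) if the segment \([x,y]\) meets no ball
of \(\cO\). Call \(x\in Q\) a \emph{vantage point} of \((Q,\cO)\) if at least
three quarters of \(Q\), by volume, is visible from \(x\). A vantage point lies
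outside all the balls. Set
\[
    N=8\cdot4^d,\qquad C_0=3\sqrt d\,8^d,\qquad \delta=\frac1{32\,C_0N^d}.
\]

\medskip\noindent\textbf{Step 1: Vantage points are abundant.}
We show the following statement.
\begin{quote}
\((\ast)\) If \(\lambda(Q,\cO)\le2\delta\), then every ball meeting \(Q\) has
radius at most \(b/N\), and every measurable subset of \(Q\) of relative volume
at least \(N^{-d}/2\) contains a vantage point of \((Q,\cO)\).
\end{quote}
The first part follows from \(2\delta\le N^{-(d-1)}\). For the second, let
\(X,Y\) be independent and uniform in \(Q\), and fix a ball of radius
\(\rho\le b\). Divide \([X,Y]\) into \(n=\lceil\sqrt d\,b/\rho\rceil\) equal
parts. Each of the \(n+1\) division points is a convex combination of \(X\) and
\(Y\) with one weight at least \(1/2\), so its density is at most \((2/b)^d\). If
the segment meets the ball, some division point lies within \(2\rho\) of the
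center. This has probability at most
\[
    (n+1)(2/b)^d(4\rho)^d\le C_0(\rho/b)^{d-1}.
\]
Thus \([X,Y]\) meets a ball of \(\cO\) with probability at most \(2C_0\delta\).
By Markov's inequality, the points that are not vantage points have relative
volume at most \(8C_0\delta=N^{-d}/4\). This proves \((\ast)\).

\medskip\noindent\textbf{Step 2: Choice of scales.}
Let \(\kappa>0\) be the unique solution of
\begin{equation}
\label{eq:kappa}
    \frac{\kappa}{d-1}+\theta\max\{1,\kappa\}=1 .
\end{equation}
Then \(\kappa-1\) has the sign of \(d-2-1/\alpha\), and
\(\kappa=(d-1)(1-\theta)\) when \(\kappa\le1\). Since
\(1-\theta=\alpha/(1+\alpha)\), it follows that
\begin{equation}
\label{eq:kappa-nu}
    (1-\theta)\max\{1,1/\kappa\}=\nu .
\end{equation}
For a positive integer \(b_0\), define side lengths, numbers of rounds, step
budgets, and radii by
\begin{gather*}
    b_j=N^jb_0,\qquad M_j=2^{\lfloor\kappa j\log_2N\rfloor},\\
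    \ell_0=2db_0,\qquad \ell_j=\frac{M_j}{M_{j-1}}(\ell_{j-1}+2db_j),\qquad
    \rho_j=\Lambda(2\ell_j)^\theta .
\end{gather*}
Here \(M_0=1\), the ratios \(M_j/M_{j-1}\) are positive integers,
\(N^{\kappa j}/2\le M_j\le N^{\kappa j}\), and \(\ell_j\ge2db_j\).

Let \(J\) be the least index with \(M_J\ge K\). Then \(N^{\kappa J}\le CK\).
Summing the recursion for \(\ell_j/M_j\) gives, for \(j\le J\),
\[
    \ell_j\le Cb_0N^{\kappa j}\sum_{i=0}^jN^{(1-\kappa)i}
    \le Cb_0L_KN^{j\max\{1,\kappa\}} .
\]
By \eqref{eq:kappa}, the powers of \(N^j\) cancel in
\(M_j^{1/(d-1)}\rho_j/b_j\), which is therefore at most
\(Cb_0^{\theta-1}L_K^\theta\). We can thus fix
\(b_0\le CL_K^{\theta/(1-\theta)}\) such that
\begin{equation}
\label{eq:new-load}
    M_j(\rho_j/b_j)^{d-1}\le\delta\qquad\text{for }0\le j\le J .
\end{equation}
With this choice, \(T:=\ell_J\le CL_K^{1/(1-\theta)}K^{\max\{1,1/\kappa\}}\).
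By \eqref{eq:kappa-nu}, \(T^{1-\theta}\le CL_KK^\nu\).

\medskip\noindent\textbf{Step 3: The recursive strategy.}
The strategy also prescribes steps between rounds. They are taken at the start
of the following round, and dropped if there is none. A segment inside a cube of
side \(b_j\) can be walked in at most \(db_j\) steps. We prove the following
claim by induction on \(j\le J\).

\begin{quote}
Let \(Q\) have side \(b_j\), let \(\lambda(Q,\cO)\le\delta\), and let the walker
stand at a vantage point of \((Q,\cO)\). Then it can play the next \(M_j\) rounds
with a walk of at most \(\ell_j\) steps that
\begin{enumerate}[label=(\roman*),nosep]
\item avoids the balls of \(\cO\);
\item satisfies \eqref{eq:clearance}, up to its end, for the points announced in
these rounds;
\item ends at a vantage point of \((Q,\cO\cup\cN)\), where \(\cN\) consists of
the balls of radius \(\rho_j\) around these points.
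\end{enumerate}
\end{quote}

Let \(j=0\). Once the point is announced, \eqref{eq:new-load} gives
\(\lambda(Q,\cO\cup\cN)\le2\delta\). By \((\ast)\), the part of \(Q\) that is
visible from the walker with respect to \(\cO\) contains a vantage point of
\((Q,\cO\cup\cN)\). The walker goes straight there and ends the round. Its
distance from the announced point is then at least \(\rho_0\ge\Lambda\).

Let \(j\ge1\). Split the rounds into \(M_j/M_{j-1}\) blocks of length
\(M_{j-1}\). Let \(\cO_i\) consist of \(\cO\) and the balls of radius \(\rho_j\)
around the points of the first \(i\) blocks. By \eqref{eq:new-load},
\(\lambda(Q,\cO_i)\le2\delta\) for all \(i\). Suppose that after \(i\) blocks the
walker stands at a vantage point \(x\) of \((Q,\cO_i)\), as it does for \(i=0\).

Divide \(Q\) into \(N^d\) subcubes of side \(b_{j-1}\). By \((\ast)\), each ball
of \(\cO_i\) meets at most \(4^d\) of them. Their average load is therefore at
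most
\[
    N^{-d}\cdot4^dN^{d-1}\cdot2\delta=\delta/4,
\]
so at most a quarter of them have load above \(\delta\). At most a quarter of
\(Q\) is hidden from \(x\), so at least half of the subcubes have at least half of
their volume visible. Some subcube \(Q'\) is thus at least half visible and has
\(\lambda(Q',\cO_i)\le\delta\). The walker makes three moves.
\begin{enumerate}[leftmargin=1.5em]
\item It walks from \(x\) to a visible vantage point of \((Q',\cO_i)\). One
exists by \((\ast)\) applied to \(Q'\).
\item It plays block \(i+1\) by the induction hypothesis. It arrives at a vantage
point of \((Q',\cO_i\cup\cN')\), where \(\cN'\) consists of the balls of radius
\(\rho_{j-1}\) around the points of this block.
\item The part of \(Q'\) now visible with respect to \(\cO_i\cup\cN'\) has
relative volume at least \(\frac34N^{-d}\) in \(Q\). By \((\ast)\) applied to
\(Q\), it contains a vantage point of \((Q,\cO_{i+1})\). The walker goes straight
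there.
\end{enumerate}
The three moves take at most \(\ell_{j-1}+2db_j\) steps and avoid \(\cO_i\).
Repeating them for all blocks gives the step bound, (i), and (iii).

For (ii), let \(x_k\) belong to block \(i+1\). During move 2 of that block,
\eqref{eq:clearance} holds by induction. Move 3 stays in \(Q'\), so during it
\[
    1+t-t_k\le1+\ell_{j-1}+db_{j-1}\le2\ell_{j-1},
\]
while the distance to \(x_k\) is at least
\(\rho_{j-1}=\Lambda(2\ell_{j-1})^\theta\). During all later blocks,
\(1+t-t_k\le2\ell_j\) and the distance is at least \(\rho_j\). This proves the
claim.

\medskip\noindent\textbf{Step 4: Conclusion.}
Apply the claim with \(j=J\), \(\cO=\emptyset\), and a cube containing the
origin, and stop after \(K\le M_J\) rounds. \qed

\subsection{Proof of Proposition~\ref{prop:reduction}}

A repeated query reveals nothing and can be replaced by a new point, so we may
assume that the queries are distinct. Put
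\[
    \phi(u):=(1+u^2)^{q/2}-1,\qquad u\ge0 .
\]
This function is increasing and convex. It satisfies \(\phi(0)=0\),
\(\phi(u)\ge u^q-1\), \(\phi(2)\le4\), and \(\phi'(1)\ge1/2\). By convexity,
\(\phi(u)-\phi(v)\ge\phi(u-v)\) for \(u\ge v\ge0\). Since \(q>1\), we can choose
\(\Gamma=\Gamma(\alpha)\ge1\) with
\begin{equation}
\label{eq:Gamma}
    (2\Gamma/5)^q\ge10\Gamma+26 .
\end{equation}
Set \(\Lambda=2\Gamma\) and \(R_j=\Gamma2^{j\theta}\) for \(j\ge0\).

\medskip\noindent\textbf{Step 1: The oracle.}
A \emph{site} is a pair \((w,s)\in\R^d\times\Z\). Its time \(s\) may be negative.
Associate with it the function
\[
    P_{w,s}(x):=\phi(\|x-w\|)-5s .
\]
Suppose that the values \(a_0,\dots,a_{k-1}\) have been returned at
\(x_0,\dots,x_{k-1}\). Call a site \emph{\(k\)-admissible} if
\(P_{w,s}(x_i)\ge a_i\) for all \(i<k\). Lowering the time of a site preserves
admissibility.

On receiving \(x_k\), announce it to the walker and let the walker complete round
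\(k\). A \emph{\(k\)-chain} is a sequence of \(k\)-admissible sites
\[
    (w_s,s),\ (w_{s+1},s+1),\ \dots,\ (w_{t_k},t_k),
    \qquad \|w_{u+1}-w_u\|\le1,\qquad w_{t_k}=z_{t_k}.
\]
Let \(\cS_k\) be the set of all sites that lie on some \(k\)-chain. Step 2 will
show that
\begin{equation}
\label{eq:H}
    (z_t,t)\text{ is \(k\)-admissible for all }0\le t\le t_k .
\end{equation}
Granting this, \(\cS_k\) contains these sites. For each fixed time, the
corresponding slice of \(\cS_k\) is compact. Moreover, \(P_{w,s}\ge-5s\) tends to
infinity as \(s\to-\infty\). Hence the minimum
\[
    a_k:=\min_{(w,s)\in\cS_k}P_{w,s}(x_k)
\]
is attained. Let \(P_k\) be the function of a minimizing site. The oracle answers
with the value and the derivatives at \(x_k\) of the smooth function
\[
    f_k(x):=P_k(x)+\phi(\|x-x_k\|).
\]
In particular, it returns the value \(a_k\) and the gradient \(\nabla P_k(x_k)\).

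If \eqref{eq:H} holds for \(k\) and \(k+1\), then
\begin{equation}
\label{eq:nested}
    \cS_k\subset\cS_{k+1}.
\end{equation}
Indeed, every site of \(\cS_k\) is \((k+1)\)-admissible by the definition of
\(a_k\). A \(k\)-chain followed by the walk from time \(t_k\) to time \(t_{k+1}\)
is therefore a \((k+1)\)-chain.

\medskip\noindent\textbf{Step 2: Earlier answers never block the walk.}
The idea is that a later part of the walk, traversed backward, was already a
chain when an earlier answer was given. That answer must therefore have been low
enough.

We prove \eqref{eq:H} by induction on \(k\). It is trivial for \(k=0\). Let
\(k\ge1\) and assume it for all smaller indices. Then the walk is defined up to
time \(t_k\), and \(\cS_0\subset\dots\subset\cS_{k-1}\). By a second induction,
on \(i<k\), we show that for all integers \(j\ge0\),
\begin{equation}
\label{eq:shield}
    P_{w,t}(x_i)\ge a_i
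    \qquad\text{whenever }t_i+2^j\le t\le t_k\text{ and }\|w-z_t\|\le R_j .
\end{equation}
For \(0\le t\le t_i\) we have \((z_t,t)\in\cS_i\), and so
\(P_{z_t,t}(x_i)\ge a_i\). Combined with the case \(j=0\), this gives the
following implication.
\begin{quote}
\((\ast\ast)\) If \eqref{eq:shield} holds for all indices below \(m\), then
\((z_t,t)\) is \(m\)-admissible for all \(0\le t\le t_k\).
\end{quote}
The case \(m=k\) is \eqref{eq:H}, so it suffices to prove \eqref{eq:shield}.

Fix \(i\), assume \eqref{eq:shield} for smaller indices, and take \(j,t,w\) as in
\eqref{eq:shield}. Since \(R_j\) increases with \(j\), we may assume that
\(t-t_i<2^{j+1}\). By \eqref{eq:clearance},
\[
    D:=\|x_i-z_t\|\ge2\Gamma\,2^{j\theta}\ge R_{j+1}.
\]
Let \(w'\) be the point of the segment \([z_t,x_i]\) at distance \(R_{j+1}\) from
\(z_t\).

Let \(m\le i\) be the least index with \(t-t_m<2^{j+1}\). Each \(i'<m\) has
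\(t_{i'}+2^{j+1}\le t\). By \eqref{eq:shield} for \(i'\) and \(j+1\), every site
\((v,t)\) with \(\|v-z_t\|\le R_{j+1}\) is \(m\)-admissible. By \((\ast\ast)\), so
is every \((z_u,u)\) with \(t_m\le u\le t\).

Now go straight from \(w'\) to \(z_t\) in \(\lceil R_{j+1}\rceil\) equal steps,
and continue through \(z_{t-1},\dots,z_{t_m}\). Assign consecutive increasing
times to these points, ending with \(t_m\). All assigned times are at most
\(t_m\). Each resulting site thus arises from one of the admissible sites above
by keeping or lowering its time. We have built an \(m\)-chain, so its first site
satisfies \((w',s)\in\cS_m\subset\cS_i\), where
\[
    t-s=2(t-t_m)+\lceil R_{j+1}\rceil\le(2\Gamma+5)\,2^j .
\]
It follows that \(a_i\le\phi(D-R_{j+1})-5s\). On the other hand,
\(P_{w,t}(x_i)\ge\phi(D-R_j)-5t\). Since
\(R_{j+1}-R_j\ge(\sqrt2-1)R_j\ge(2\Gamma/5)2^{j\theta}\), we obtain
\begin{align*}
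    P_{w,t}(x_i)-a_i
    &\ge\phi(R_{j+1}-R_j)-5(t-s)\\
    &\ge(2\Gamma/5)^q\,2^j-1-(10\Gamma+25)\,2^j\ \ge\ 0
\end{align*}
by \eqref{eq:Gamma}. Both inductions are complete, and the oracle is well defined
for all \(K\) rounds.

\medskip\noindent\textbf{Step 3: The returned gradients are large.}
Let \((w,s)\) be the site chosen in round \(k\). We claim that
\(\|x_k-w\|>1\). If \(s=t_k\), then \(w=z_{t_k}\), and the claim follows from
\eqref{eq:clearance}. Otherwise the site has a successor \((w^+,s+1)\in\cS_k\) on
its chain. If \(\|x_k-w\|\le1\), then
\[
    P_{w^+,s+1}(x_k)\le\phi(2)-5(s+1)<-5s\le a_k,
\]
which contradicts the definition of \(a_k\). Hence
\(\|\nabla f_k(x_k)\|=\phi'(\|x_k-w\|)\ge1/2\).

\medskip\noindent\textbf{Step 4: One smooth function realizes all answers.}
For all \(i,k<K\) we have \(P_i(x_k)\ge a_k\). For \(i\le k\) this follows from
\eqref{eq:nested}, and for \(i>k\) from admissibility. Since the queries are
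distinct, there is \(\tau\in(0,1]\) with
\[
    f_i(x_k)>f_k(x_k)+2\tau\qquad\text{for all }i\ne k .
\]
We use a standard smoothed minimum. Let \(\xi_0,\dots,\xi_{K-1}\) be independent,
with a common even \(C^\infty\) density supported in \([-\tau,\tau]\), and define
\[
    \Phi(v):=\mathbb E\min_{k<K}(v_k+\xi_k),\qquad
    G(x):=\Phi\bigl(f_0(x),\dots,f_{K-1}(x)\bigr).
\]
The function \(\Phi\) is a mollification of the minimum, so it is smooth and
concave. It is nondecreasing in each variable, and
\(\Phi(v+t\mathbf 1)=\Phi(v)+t\). Its partial derivatives are therefore
nonnegative and sum to one.

Near \(x_k\), the index \(k\) attains the minimum for every value of \(\xi\).
Hence \(G=f_k\) on a neighborhood of \(x_k\). The method, run on \(G\), thus
receives the answers of Step 1 and makes the same queries.

Next, \(G\ge\min_kf_k-1\ge-5T-1\), and the first inequality shows that \(G\) is
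coercive. Since \(x_0=z_0=0\) and \((0,0)\in\cS_0\), we have \(G(0)=a_0\le0\).
Thus \(G(0)-\inf G\le6T\).

\medskip\noindent\textbf{Step 5: The one-sided condition.}
The function \(\psi(x)=\phi(\|x\|)\) satisfies
\(\|\nabla\psi(x)\|\le2\|x\|^\alpha\), and
\(\|\nabla^2\psi(x)\|\le2\|x\|^{\alpha-1}\) for \(x\ne0\). Put \(h=\|x-y\|>0\). If
\(\|x\|\ge2h\), integrate the Hessian bound along \([x,y]\). Otherwise use the
gradient bound at both ends. In both cases
\(\|\nabla\psi(x)-\nabla\psi(y)\|\le10h^\alpha\).

Each \(f_k\) is a constant plus two translates of \(\psi\), so
\[
    f_k(y)-f_k(x)\le\ip{\nabla f_k(x)}{y-x}+20\|y-x\|^q .
\]
Let \(\mu_k\) be the partial derivatives of \(\Phi\) at
\((f_0(x),\dots,f_{K-1}(x))\). By concavity,
\[
    G(y)-G(x)\le\sum_k\mu_k\bigl(f_k(y)-f_k(x)\bigr)
    \le\ip{\nabla G(x)}{y-x}+20\|y-x\|^q .
\]
Adding the same inequality with \(x\) and \(y\) exchanged gives \eqref{eq:osh}
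with constant \(40\), whatever the value of \(\tau\). Thus \(G\in\cF(40,6T)\). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take \(\Lambda\) from Proposition~\ref{prop:reduction} and then \(T\) from
Proposition~\ref{prop:evasion}. Consider the change of scale
\[
    F(x)=\frac{\Delta}{6T}\,G(x/\sigma),\qquad
    \sigma:=\left(\frac{40\Delta}{6Tc_\alpha}\right)^{\theta}.
\]
It maps \(\cF(40,6T)\) into \(\cF(c_\alpha,\Delta)\) and preserves smoothness and
coercivity. It is fixed before any query is made, so it turns the given method
for \(F\) into a deterministic method for \(G\). Let \(G\) be the function that
Proposition~\ref{prop:reduction} provides for the latter method. Then, for all
\(k<K\),
\[
    \|\nabla F(x_k)\|\ge\frac{\Delta}{12\,T\sigma}
    =\frac12\left(\frac{c_\alpha}{40}\right)^{1/(1+\alpha)}
     \left(\frac{\Delta}{6T}\right)^{\alpha/(1+\alpha)}.
\]
The bound \(T^{\alpha/(1+\alpha)}\le CL_KK^\nu\) completes the proof. \qed

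\end{document}
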